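\documentclass[reqno,12pt]{amsart}

\usepackage{amssymb,amsmath}
\usepackage{cite,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dc}{d^\ast_{\mathrm{conn}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Neural shift codes]{Undecidability and Minimal Embedding Dimensions of Neural Shift Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A shift code is a receptive field code whose receptive fields are all translates of one set. Mulas and Tran asked which codes arise in this way, and in which dimension. We show that neither question has an algorithmic answer. Recognizing shift codes is $\Pi^0_1$-complete, and recognizing the codes of translates of a simple polygon in the plane is $\Sigma^0_1$-complete, even if at most $40$ neurons fire at a time. For open or closed receptive fields, not necessarily bounded, the minimal embedding dimension of a shift code is not computable, and its largest value on $n$ neurons is of order $n$. Both statements on the dimension also hold for connected open fields.
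\end{abstract}

\maketitle

\section{Introduction}
In the receptive field model of Curto, Itskov, Veliz-Cuba and Youngs \cite{ring}, a neuron $i\in[n]=\{1,\dots,n\}$ fires when the stimulus $x\in\R^d$ lies in its receptive field $U_i$. The neurons that fire form the codeword $\sigma(x)$, and the set $\cC\subseteq2^{[n]}$ of all codewords is the code. As in \cite{MT}, all our codes contain $\emptyset$.

Mulas and Tran \cite{MT} characterized the codes of connected receptive fields by a simple combinatorial condition, and showed that three dimensions suffice for them. They then observed that in several populations of neurons, among them retinal ganglion cells and grid cells, the receptive fields agree up to translation. This led them to pose the realizability problem and the minimal embedding problem for such fields. These two problems are our subject.

Given a set $S\subseteq\R^d$, called the \emph{shape}, and vectors $t_1,\dots,t_n\in\R^d$, let $U_i=S-t_i$. The codewords are then
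\begin{equation}\label{eqn:code}
\sigma(x)=\{i\in[n]: x+t_i\in S\}.
\end{equation}
A code $\cC$ is a \emph{shift code} if $\cC=\{\sigma(x):x\in\R^d\}$ for some $d$, $S$ and $t_1,\dots,t_n$. We then say that $S$ realizes $\cC$. Let $d^\ast(\cC)$ be the least $d\geq1$ for which an open or closed shape in $\R^d$ realizes $\cC$. Let $\dc(\cC)$ be the least $d\geq 1$ for which a connected open shape does so. A shape is \emph{periodic} if it is invariant under a lattice of full rank.

We begin with an intrinsic criterion, made of infinitely many finite tests, and with upper bounds on the dimension.

\begin{proposition}[Realizability of shift codes]\label{prop:main}
Let $\cC$ be a code on $n\geq2$ neurons. Let $e_1,\dots,e_{n-1}$ be the standard basis of $\Z^{n-1}$, and let $e_n=0$. Then $\cC$ is a shift code if and only if for every $\sigma\in\cC$ and every $r\geq1$ there is a set $Z\subseteq\Z^{n-1}$ such that
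\begin{itemize}
\item $\{i:e_i\in Z\}=\sigma$,
\item $\{i:z+e_i\in Z\}\in\cC$ for all $z\in\{-r,\dots,r\}^{n-1}$.
\end{itemize}
In this case $\cC$ is realized by a countable subset of $\R$, and by both an open and a closed shape in $\R^{n-1}$. If some connected open shape realizes $\cC$, then $\dc(\cC)\leq n+2$.
\end{proposition}

Our main result shows that no algorithm can replace these tests. Turing machines are started on an empty tape, and they either accept, reject or run forever.

\begin{theorem}[Shift codes simulate Turing machines]\label{thm:main}
From a Turing machine $M$ and an integer $k\geq3$ one can compute a code $\cC$, with codewords of size at most $10(k+1)$, such that the following hold.
\begin{itemize}
\item If $M$ accepts, then $\cC$ is realized by a finite union of bounded intervals in $\R$, and by a simple polygon with axis-parallel sides in $\R^2$. These shapes can be taken open, and they can be taken closed.
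\item If $M$ rejects, then $\cC$ is not a shift code.
\item If $M$ runs forever, then $d^\ast(\cC)=\dc(\cC)=k$, and no open or closed shape that realizes $\cC$ is bounded or periodic.
\end{itemize}
\end{theorem}

Recall that $\Sigma^0_1$ is the class of recursively enumerable problems and that $\Pi^0_1$ consists of their complements.

\begin{corollary}[Undecidability]\label{cor:main}
For codes with codewords of size at most $40$:
\begin{enumerate}
\item Being a shift code is $\Pi^0_1$-complete.
\item Being realized by a simple polygon in the plane is $\Sigma^0_1$-complete.
\item Realizability is undecidable for every family of shapes that contains all open, or all closed, simple polygons with axis-parallel sides. It is also undecidable for finite unions of intervals in $\R$, and for periodic shapes in $\R$ or in $\R^2$.
\end{enumerate}
Moreover, for each $k\geq3$, no algorithm distinguishes the shift codes with $d^\ast=1$ and $\dc\leq2$ from those with $d^\ast=\dc=k$.
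\end{corollary}

Although the minimal embedding dimension cannot be computed, its worst case can be found up to a constant factor.

\begin{theorem}[Minimal embedding of shift codes]\label{thm:dim}
For every $k\geq3$ there is a code $\cC$ on $1303k$ neurons with $d^\ast(\cC)=\dc(\cC)=k$. Hence the largest finite values of $d^\ast$ and of $\dc$ on $n$ neurons are both $\Theta(n)$.
\end{theorem}

We know of no earlier answer to either question from \cite{MT}. The closest result on neural codes is due to Chen, Frick and Shiu \cite{CFS}, who showed that realizability by a good cover is undecidable. There the difficulty comes from deciding whether a complex is contractible, while a shift code is subject to no topological condition. For convex receptive fields, realizability is $\exists\R$-hard \cite{KLR}, and the open embedding dimension can be exponential in $n$ \cite{Jeffs}. Bukh and Jeffs \cite{BJ} proved that convex realizability in the plane is decidable, which contrasts with Corollary \ref{cor:main}(2).

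Shift codes are also related to tilings. The use of a marked origin to start a computation goes back to Wang's work on the domino problem \cite{Wang}, later settled by Berger \cite{Berger}. Our three outcomes are in the spirit of Gurevich and Koryakov \cite{GK}, who showed that no algorithm separates the tile sets that tile periodically from those that do not tile. Tiling by translates of one given set is undecidable by Greenfeld and Tao \cite{GT}, and Demaine and Langerman \cite{DL} proved this for a connected polycube in $\R^3$. In all these problems the input specifies the relative positions of the sites on which the local rules act. A code does not: the vectors $t_i$ are unknown, and may be linearly independent. Our main tool, Lemma \ref{lem:rigid}, recovers a lattice from the code alone. It shows that a symmetric $0$--$1$ matrix with suitable rows must be constant along antidiagonals. We make shapes connected with thin corridors, as is done in \cite{MT}, and for tiles in \cite{Kim}. Corridors create new codewords, and the lemma is designed to tolerate them.

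For the modelling of neural data, Corollary \ref{cor:main} says that no general procedure can test a list of firing patterns against the hypothesis of a common receptive field shape. This is so even when the shape is assumed periodic, as for grid cells. Two cases remain open. The shapes in our lower bounds on the dimension are unbounded, and we do not know whether bounded shapes can require arbitrarily high dimension. Our polygons are not convex, and our results do not address translates of a convex set.

\section{Proof of the main results}

A \emph{grid complex} in $\R^d$ is a union of closed cells, of any dimensions, of the cubical grid with vertex set $\eta\Z^d$, where $1/\eta$ is a positive integer.

\begin{lemma}\label{lem:thick}
Let $\Gamma$ be a grid complex and let $t_1,\dots,t_n\in\Z^d$. Let $K$ be the open or the closed cube of side $\eta/2$ centered at $0$. Then the shapes $\Gamma$ and $\Gamma+K$ generate the same code.
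\end{lemma}
\begin{proof}
Among the relatively open cells that meet $x+K$, one is a face of all the others. Call it $F_x$. Then $x+t_i\in\Gamma+K$ if and only if $F_x+t_i\subseteq\Gamma$. So the codeword of $x$ for $\Gamma+K$ is the codeword of any point of $F_x$ for $\Gamma$. Every cell is $F_x$ for $x$ its center.
\end{proof}

We now describe the codes used in both theorems. Fix $k\geq3$, and let $e_1,\dots,e_k$ be the standard basis of $\Z^k$. For $a\in\Z^k$ and $r\in\Z$ we abbreviate $a+re_1$ to $a+r$. In such sums, $[-r,r]$ is an interval of integers. The \emph{residue} of $a$ is its first coordinate modulo $3$. A \emph{domino} is a set $\{a,a+1\}$.

Let $A=\{1,\dots,q\}$ be a set of \emph{letters}, and let $\square\notin A$ be the \emph{blank}. A \emph{configuration} is a map $c:\Z^k\to A\cup\{\square\}$. It is \emph{finite} if all but finitely many of its values are blank. Fix a finite \emph{window} $W\subset\Z^k$ that contains
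\[
W_0=\{0,-e_1,\dots,-e_k\}.
\]
A \emph{pattern} is a map $W\to A\cup\{\square\}$. The pattern of $c$ at $p$ is $w\mapsto c(p+w)$.

We write each letter $\alpha$ with five dominoes:
\[
E(\alpha)=\{-5,-4,-2,-1,1,2,4,5\}\cup\{3\alpha+7,3\alpha+8\},\qquad E(\square)=\emptyset.
\]
Let $h=3q+8$. Fix integers $\rho\geq h$ and $m\geq3h$ with $m$ divisible by $3$. Put $\iota(p)=(mp_1,p_2,\dots,p_k)$ and
\[
\Sigma(c)=\bigcup_{p\in\Z^k}\bigl(\iota(p)+E(c(p))\bigr),\qquad T=\iota(W)+[-3\rho,3\rho].
\]
The neurons will be the elements of $T$.

\begin{definition}[The code of a set of patterns]\label{defn:code}
A subset of $T$ is \emph{small} if it is the intersection of $T$ with a union of two dominoes. Let $\cJ$ be the family of small sets. For a set $\cP$ of patterns, let
\[
\cC(\cP)=\cJ\cup\bigl\{(\Sigma(c)-j)\cap T:\ c|_W\in\cP,\ j\in\Z,\ |j|\leq m/2\bigr\},
\]
where $c$ ranges over configurations. A codeword $\sigma$ \emph{shows} $\alpha\in A\cup\{\square\}$ at $a\in\iota(W)$ if $\sigma\cap(a+[-h,h])=a+E(\alpha)$. It shows the pattern $\pi$ if it shows $\pi(w)$ at $\iota(w)$ for every $w\in W$.
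\end{definition}

The set $\Sigma(c)$ is a union of dominoes and has no element of residue $0$. Hence every $\sigma\in\cC(\cP)$ has two properties.
\begin{itemize}
\item[(a)] If $b\in\sigma$ and $b\pm1\in T$, then $b-1\in\sigma$ or $b+1\in\sigma$.
\item[(b)] If $\sigma$ is not small, then it avoids one of the three residues.
\end{itemize}

In the next three lemmas, $S\subseteq\R^d$ and $(t_a)_{a\in T}$ are arbitrary, subject only to the condition that all codewords \eqref{eqn:code} lie in $\cC(\cP)$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Suppose that $\sigma(x)$ shows a letter $\alpha$ at $a\in\iota(W)$. Then for all $|r|\leq\rho$ and all $b\in\iota(W)+[-\rho,\rho]$,
\[
b\in\sigma(x+t_{a+r}-t_a)\iff b+r\in\sigma(x).
\]
\end{lemma}
\begin{proof}
Write $E=E(\alpha)$ and $\mu_r=\sigma(x-t_a+t_{a+r})$ for $|r|\leq\rho+1$. All neurons used below lie in $\iota(W)+[-2\rho-3,2\rho+3]$, so (a) applies to them. By \eqref{eqn:code}, $b\in\mu_r$ if and only if $a+r\in\sigma(x-t_a+t_b)$. Taking $b=a+s$ gives
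\begin{equation}\label{eqn:sym}
a+s\in\mu_r\iff a+r\in\mu_s,
\end{equation}
and applying (a) to $\sigma(x-t_a+t_b)$ gives
\begin{equation}\label{eqn:cover}
\mu_r\subseteq\mu_{r-1}\cup\mu_{r+1}\qquad(|r|\leq\rho).
\end{equation}

\emph{Step 1.} A small set meets at most two of the five dominoes of $a+E$. So $\mu_0$ is not small, and it avoids the residue $0$. By \eqref{eqn:cover}, one of $\mu_1,\mu_{-1}$ is not small. Both contain $a$ by \eqref{eqn:sym}, so this one avoids a nonzero residue. By \eqref{eqn:cover}, the other contains the five elements of $a+E$ with that residue. It is therefore not small either, and it avoids the remaining nonzero residue. Thus there is a sign $\theta\in\{1,-1\}$ such that
\[
\nu_r:=\mu_{\theta r}
\]
avoids the residue $-r$ for $r=-1,0,1$.

\emph{Step 2.} Let $|r|\leq\rho$, and suppose that $\nu_s$ avoids $-s$ for $s=r-1,r,r+1$. We claim that for $b\in\iota(W)+[-2\rho,2\rho]$,
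\begin{equation}\label{eqn:slide}
b\in\nu_r\ \Longrightarrow\ b-1\in\nu_{r+1}\text{ and }b+1\in\nu_{r-1}.
\end{equation}
By (a), $b$ lies in a domino $\{y,y+1\}\subseteq\nu_r$, and $y$ has residue $1-r$. Hence $y\notin\nu_{r-1}$ and $y+1\notin\nu_{r+1}$. Now \eqref{eqn:cover} gives $y\in\nu_{r+1}$ and $y+1\in\nu_{r-1}$. Then (a) gives $y-1\in\nu_{r+1}$ and $y+2\in\nu_{r-1}$, which proves \eqref{eqn:slide}.

\emph{Step 3.} We show by induction that $\nu_s$ avoids $-s$ for all $|s|\leq\rho+1$. Suppose this is known for $|s|\leq r$, where $1\leq r\leq\rho$. By Step 2,
\begin{equation}\label{eqn:contain}
a+E-s\subseteq\nu_s\qquad(|s|\leq r).
\end{equation}
The left ends of the five dominoes of $a+E-r$ have residue $1-r$, which $\nu_{r-1}$ avoids. By \eqref{eqn:cover} they lie in $\nu_{r+1}$, so $\nu_{r+1}$ is not small. Since $\theta\in E$, taking $s=-\theta r$ in \eqref{eqn:contain} gives $a+\theta(r+1)\in\mu_{-r}$. By \eqref{eqn:sym}, $a-r\in\nu_{r+1}$. So $\nu_{r+1}$ meets the residues $1-r$ and $-r$, and it must avoid $-r-1$.

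In the same way, $\nu_{-r-1}$ contains the five right ends of the dominoes of $a+E+r$, which have residue $r+2$. Taking $s=\theta r$ in \eqref{eqn:contain} gives $a-\theta(r+1)\in\mu_r$, so $a+r\in\nu_{-r-1}$. Hence $\nu_{-r-1}$ avoids $r+1$.

\emph{Step 4.} Let $s=3\alpha+8\leq h$. By \eqref{eqn:contain}, $a\in\nu_s$, so $a+\theta s\in\mu_0$ by \eqref{eqn:sym}. As $-s\notin E$, this forces $\theta=1$. Iterating \eqref{eqn:slide} from $\mu_r$ to $\mu_0$, and from $\mu_0$ to $\mu_r$, proves the lemma.
\end{proof}

\begin{lemma}\label{lem:transport}
Suppose that $\sigma(x)$ shows a pattern $\pi$, and that $\pi(w)$ and $\pi(w')$ are letters. Then $\sigma(x+t_{\iota(w)}-t_{\iota(w')})$ shows a pattern $\pi'\in\cP$ with $\pi'(w')=\pi(w)$. If moreover $m\leq\rho$ and $w-w'=\pm e_1$, then $\pi'(v)=\pi(v+w-w')$ whenever $v$ and $v+w-w'$ lie in $W$.
\end{lemma}
\begin{proof}
Let $a=\iota(w')$, $b=\iota(w)$ and $x'=x+t_b-t_a$. For $|r|\leq h$, equation \eqref{eqn:code} and Lemma \ref{lem:rigid} give
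\[
a+r\in\sigma(x')\iff b\in\sigma(x+t_{a+r}-t_a)\iff b+r\in\sigma(x).
\]
So $\sigma(x')$ shows $\pi(w)$ at $a$. In particular it is not small, and it equals $(\Sigma(c)-j)\cap T$ with $c|_W\in\cP$ and $|j|\leq m/2$. In $\Sigma(c)$, four consecutive dominoes separated by single sites occur only centered at points of $\iota(\Z^k)$. Hence $j=0$, and $\sigma(x')$ shows $\pi'=c|_W$. The last statement is Lemma \ref{lem:rigid} with $r=\pm m$.
\end{proof}

Given a point $x_0\in\R^d$, define
\begin{equation}\label{eqn:lattice}
x_p=x_0+\sum_{j=1}^kp_j\bigl(t_{\iota(0)}-t_{\iota(-e_j)}\bigr)\qquad(p\in\Z^k).
\end{equation}
Then $x_p+t_{\iota(w)}-t_{\iota(w')}=x_{p+w-w'}$ for all $w,w'\in W_0$. When $\sigma(x_p)$ shows a pattern, we denote that pattern by $\pi_p$.

\begin{lemma}\label{lem:lower}
Suppose that every $\sigma(x_p)$ shows a pattern without blanks, and that $\pi_p\neq\pi_0$ for $p\neq0$. If $S$ is open or closed, then $d\geq k$, and $S$ is neither bounded nor periodic.
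\end{lemma}
\begin{proof}
There is a neighborhood $V$ of $x_0$ on which $\sigma(x)\supseteq\sigma(x_0)$ if $S$ is open, and $\sigma(x)\subseteq\sigma(x_0)$ if $S$ is closed. The sets $E(\alpha)$, $\alpha\in A$, are pairwise incomparable. So $\sigma(x_p)$ and $\sigma(x_0)$ are incomparable for $p\neq0$, and $x_p\notin V$. The homomorphism $p\mapsto x_p-x_0$ is thus injective with discrete image. This gives $d\geq k$. The points $x_p$ form an unbounded set and each lies in a receptive field, so $S$ is unbounded. If $S$ were invariant under a lattice $\Lambda$ of full rank, then $x_p\notin V+\Lambda$ for all $p\neq0$. This contradicts the compactness of $\R^d/\Lambda$.
\end{proof}

The next lemma supplies the realizations. For $Z\subseteq\Z^k$, let $\tr(Z)=\{(Z-z)\cap T:z\in\Z^k\}$.

\begin{lemma}\label{lem:realize}
Let $c_1,\dots,c_s$ be configurations, and let $\cC=\cJ\cup\bigcup_i\tr(\Sigma(c_i))$.
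\begin{enumerate}
\item If all $c_i$ are finite, then $\cC$ is realized by a finite union of bounded intervals and by a simple polygon with axis-parallel sides. These can be taken open, and they can be taken closed.
\item If $c_1$ has no blanks, then $\cC$ is realized by a connected open shape in $\R^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Sigma(c_i)=Y_i+\{0,1\}$, where $Y_i$ is the set of left ends of the dominoes. Extend the list of the $Y_i$ by $\{0,e_1\}$ and by finitely many other sets of at most two points, so that
\[
\cC=\bigcup_i\tr(Y_i+\{0,1\}).
\]

(1) Place translates of the sets $Y_i+\{0,1\}$ far apart. Their union $Z'$ is a finite union of dominoes with $\tr(Z')=\cC$. For a large integer $L$, the map $\lambda(p)=\sum_jL^{j-1}p_j$ is injective on $Z'-T$ and on $T+[-1,1]$. By the first property, $Z=\lambda(Z')$ realizes $\cC$ in $\R$ with $t_a=\lambda(a)$. Lemma \ref{lem:thick} turns $Z$ into a finite union of intervals. By the second property, a union of two dominoes in $\Z$ generates only small codewords with these $t_a$.

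For the polygon we use $t_a=(\lambda(a),0)$. Let $Y=\{y_1<\dots<y_\ell\}$ be the set of all $y$ with $y,y+1\in Z$, so that $Z=Y+\{0,1\}$. Put $\eta=1/(4\ell)$, $\xi_i=y_i+(2i-1)\eta$ and $\xi'_i=y_i+2i\eta$. Call $i<\ell$ a \emph{gap} if $y_{i+1}>y_i+1$. In that case $y_{i+1}\geq y_i+3$. Let $\Gamma'\subset\R^2$ be the union of the following pieces.
\begin{itemize}
\item For each $i$, the \emph{pad} $[y_i,y_i+\frac12]\times\{0\}$.
\item For each $i$, a \emph{hook}. It goes down from $(\xi_i,0)$ to height $i-\ell-1$, and then one unit to the right.
\item For each gap $i$, a \emph{bridge}. It consists of a vertical post from $(\xi'_i,0)$ to $(\xi'_i,H_i)$, a staircase from there to $(\xi_{i+1}-1,H'_i)$, and a separate post from $(\xi_{i+1},0)$ to $(\xi_{i+1},H'_i)$. The staircase alternates steps of length $\eta$ up and to the right, ending with a step to the right. The heights lie in $\eta\Z$ and satisfy $0<H_i<H'_i<H_j$ for gaps $i<j$.
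\end{itemize}
Let $\Gamma=\Gamma'\cup(\Gamma'+(1,0))$.

Consider the sets $\{z\in\Z:x+(z,0)\in\Gamma'\}$ for $x\in\R^2$. For $x$ on the horizontal axis, they are $\emptyset$ and the translates of $Y$. For other $x$ they have at most two points. Indeed, the posts have distinct abscissas modulo $1$, and so do the vertical parts of the hooks, so these contribute at most one point. A horizontal line above the axis meets at most one staircase, in a set of diameter at most $\eta$. A horizontal line below the axis contains the horizontal part of at most one hook. That part contributes two points only if they are its ends, and then no other hook contributes. It follows that $\Gamma$ realizes $\cC$.

We check that $\Gamma$ is a tree. It has one pad for each element of $Z$, and these pads are disjoint. The $i$-th hook and its translate form a tree that joins the pads at $y_i$ and $y_i+1$. For $i<j$ two such trees are disjoint, since the $j$-th lies to the right of the vertical parts of the $i$-th and above its horizontal part.

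The $i$-th bridge and its translate have three components. The translated staircase, with the posts at $\xi'_i+1$ and $\xi_{i+1}$, is an arc between the pads at $y_i+1$ and $y_{i+1}$. The original staircase passes above the post at $\xi'_i+1$, misses its own translate and ends before $\xi_{i+1}$. With the post at $\xi_i'$, it is an arc attached to a single pad. So is the post at $\xi_{i+1}+1$. Now let $i<j$ be gaps. The staircases for $j$ lie above all pieces for $i$, the posts for $j$ lie to the right of the staircases for $i$, and no two posts meet. So the pieces for $i$ and $j$ are disjoint.

Thus the pads at consecutive elements of $Z$ are joined exactly once, and there are no other connections. Hence $\Gamma$ is a finite tree in the grid. Its closed thickening in Lemma \ref{lem:thick} is a simple polygon with axis-parallel sides, and its open thickening is the interior of this polygon.

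(2) Take $t_a=a$. Choose pairwise disjoint closed grid cubes $K_i\subset(0,1)^k$, one for each $Y_i$, and call the sets $y+K_i$ with $y\in Y_i$ pads. The set $Y_1$ contains $\iota(\Z^k)+1$. So for large $\Delta$, the graph that joins pads at distance at most $\Delta$ is connected. Fix an integer $L>\diam T+1$. Up to translation by $L\Z^k$, this graph has finitely many classes of edges. For one edge in each class choose an arc between its two pads, and use translates of that arc for the rest of the class. Since $k\geq3$, we can put these finitely many arcs in general position, along a fine grid, so that in the torus $\R^k/\Z^k$ their interiors are embedded, pairwise disjoint and disjoint from the images of the $K_i$.

Let $\Gamma'$ be the union of all pads and arcs. For every $x$, the set $\{z\in\Z^k:x+z\in\Gamma'\}$ is a translate of some $Y_i$ or lies in one coset of $L\Z^k$, and every $Y_i$ occurs. In the second case, at most one of the corresponding dominoes meets $T$. Hence $\Gamma=\Gamma'\cup(\Gamma'+e_1)$ realizes $\cC$. The two halves of $\Gamma$ are connected, and they meet because one of the $Y_i$ is $\{0,e_1\}$. Now apply Lemma \ref{lem:thick}.
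\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}
Suppose that $S$ realizes $\cC$ and that $\sigma(x)=\sigma$. Then
\[
Z=\Bigl\{z\in\Z^{n-1}:x+t_n+\sum_{i<n}z_i(t_i-t_n)\in S\Bigr\}
\]
satisfies both conditions for every $r$.

Conversely, suppose that the conditions hold. By compactness of $\{0,1\}^{\Z^{n-1}}$, for each $\sigma\in\cC$ one set $Z_\sigma$ works for all $r$. Translate the sets $Z_\sigma$ into distinct cosets of $\Z^{n-1}$ in a finer lattice $\eta\Z^{n-1}$. Their union realizes $\cC$ with $t_i=e_i$, because points outside these cosets have codeword $\emptyset\in\cC$. Lemma \ref{lem:thick} gives an open and a closed shape. An injective homomorphism $\eta\Z^{n-1}\to\R$ gives a countable shape in $\R$.

For the last statement we use a theorem of Walsh \cite{Walsh}. Consider a map from a compact connected PL manifold of dimension at least $3$ to a compact connected polyhedron. If it is onto on fundamental groups, then it is homotopic to a continuous surjection with connected fibers. In particular there is such a surjection $\phi:\mathbb{S}^3\to\mathbb{S}^N=\R^N\cup\{\infty\}$ for every $N\geq2$.

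Let a connected open shape $S\subseteq\R^{n-1}\times\R^N$ realize $\cC$, where $N>3$. After an affine change of coordinates, all $t_i$ lie in $\R^{n-1}\times\{0\}$. The map $\mathrm{id}\times\phi$ on $\R^{n-1}\times\mathbb{S}^3$ is a closed surjection with connected fibers. So the preimage of $S$ is connected and open, and it generates the same code as $S$. Deleting a point of $\phi^{-1}(\infty)$ from $\mathbb{S}^3$ identifies this preimage with a shape in $\R^{n+2}$.
\qed

\subsection{Proof of Theorem \ref{thm:main}}
We first define the code. Proposition \ref{prop:complete} then provides the configurations that realize it, and Proposition \ref{prop:sound} shows that every realization contains the computation of $M$.

We write the computation as a recurrence on a quadrant, in the standard way. We may assume that the head of $M$ starts at position $0$ and does not move in the first step, and that nothing changes once $M$ has halted. Let $\omega(s,\tau)$ be the content of position $s$ at time $\tau$, including the state if the head is there. Let $\Omega$ be the finite set of possible contents, and let $B=\{\#\}\sqcup\Omega\sqcup\Omega^2$. For $i,j\geq0$, put $D(i,j)=\#$ if $ij=0$. At the points with both coordinates positive, put
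\begin{align*}
D(1+\tau+s,1+\tau-s)&=\omega(s,\tau),\\
D(2+\tau+s,1+\tau-s)&=\bigl(\omega(s,\tau),\omega(s+1,\tau)\bigr).
\end{align*}
From $M$ we can compute a map $F:B^2\to B$ such that
\[
D(i,j)=F\bigl(D(i-1,j),D(i,j-1)\bigr)\qquad(i,j\geq1).
\]
It pairs two contents, applies the transition rule to two overlapping pairs, and reads a single $\#$ as empty tape. It sends $(\#,\#)$ to $\omega(0,0)$, and its other values are arbitrary.

Call an element of $B$ \emph{running} if it contains a state other than the accepting state, and \emph{rejecting} if it contains the rejecting state. At time $\tau\geq1$ the head is at a position with $|s|\leq\tau-1$. This gives three facts.
\begin{itemize}
\item If $M$ accepts, only finitely many $D(i,j)$ are running.
\item If $M$ does not accept, then for each $t\geq4$ some $D(i,j)$ with $i+j=t$ and $i,j\geq2$ is running.
\item $M$ rejects if and only if some $D(i,j)$ with $i,j\geq2$ is rejecting.
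\end{itemize}

We call the points of $\Z^k$ \emph{cells}. The \emph{level} of $p$ is $|p|=\sum_j|p_j|$. Write $(i,j)$ for the cell $ie_1+je_2$, and let $Q=\{(i,j):i,j\geq0\}\setminus\{0\}$. The cells of $Q$ with $ij=0$ form its two \emph{axes}. The \emph{predecessors} of a cell of $Q$ are its one or two neighbors of lower level.

Take $W=W_0$. A letter is a triple made of a \emph{sign} in $\{-,0,+\}^k$, a \emph{depth} in $\{0,1,2,3\}$ and a \emph{symbol} in $B\cup\{\ast\}$. We number these triples by $1,\dots,q$.

\begin{definition}[Legal diagrams]\label{defn:diagram}
A \emph{diagram} of radius $N\in\{0,1,\dots,\infty\}$ is a configuration of the following form. Cells of level greater than $N$ are blank. Every other cell $p$ has sign $\sgn p$ and depth $\min(N-|p|,3)$. Its symbol is $\ast$ if $p\notin Q$, and is $\#$ or $\ast$ if $p$ lies on an axis of $Q$.

A diagram is \emph{legal at} $p$ if $p$ is blank, or $p\notin Q$, or $p=(i,j)\in Q$ obeys these rules.
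\begin{itemize}
\item[(L1)] If $ij=0$ and the predecessor of $p$ has symbol $\#$, then so has $p$.
\item[(L2)] If $i,j\geq1$ and the cells $p-e_1,p-e_2$ have symbols $\beta,\beta'\neq\ast$, then $p$ has symbol $F(\beta,\beta')$.
\item[(L3)] If (L2) applies and $i,j\geq2$, then the symbol of $p$ is not rejecting, and if it is running then $p$ has depth $3$.
\item[(L4)] If (L2) applies and $i=j=1$, then all cells of $p+W$ have depth $3$.
\end{itemize}
A diagram is \emph{legal} if it is legal at every cell.
\end{definition}

The signs in $p+W$ tell whether a nonblank cell $p$ lies in $Q$, and whether each of $i,j$ is $0$, $1$ or larger. So legality at $p$ depends only on the pattern at $p$. Let $\cP$ be the set of patterns that occur in some diagram at a cell where it is legal. Exactly one pattern in $\cP$ meets the hypothesis of (L4). We call it the \emph{seed}.

Moving each coordinate of $p$ to the nearest point of $[-2,2]$ changes neither the signs nor the differences of levels in $p+W$. Hence every pattern of a diagram occurs in a diagram of radius at most $2k+4$, and $\cP$ is computable.

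Take $\rho=h$ and $m=9h$, and define $\cC=\cC(\cP)$. For $w\in W$ and $|j|\leq m/2$, the interval $\iota(w)+j+[-3h,3h]$ misses $\iota(p)+[-h,h]$ for all $p\neq w$. So $(\Sigma(c)-j)\cap T$ depends only on $c|_W$ and $j$, and it has at most $10(k+1)$ elements. In particular $\cC$ is computable. Moreover, if the patterns occurring in $c_1,\dots,c_s$ are exactly those of $\cP$, then $\cC$ is the code of Lemma \ref{lem:realize}.

We cannot know in advance which patterns the computation will use, and a realization has to produce all codewords. The symbol $\ast$ solves this problem.

\begin{proposition}\label{prop:complete}
Every $\pi\in\cP$ other than the seed occurs in a legal diagram of finite radius.
\end{proposition}
\begin{proof}
Take a diagram of finite radius with pattern $\pi$ at $p$, and change all symbols outside $p+W$ to $\ast$. A diagram of radius at most $1$ is legal, so assume that the radius is at least $2$. The set $(p+W)\cap Q$ is contained in $\{p,p-e_1,p-e_2\}$ or is a single cell. If no cell on an axis has symbol $\#$, then a rule can apply only at $p$, and the diagram is legal.

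Otherwise $\#$ occurs on exactly one axis. Indeed, $p+W$ meets both axes only for $p=(1,1)$, and two symbols $\#$ would then make $\pi$ the seed. The two axes are treated alike, so say that $\#$ occurs at a cell $(i,0)$. All symbols other than $\ast$ then lie at cells $(i,j)$ with $1\leq i\leq p_1$ and $j\leq1$. Among the cells with $i\leq p_1$, a rule can apply only at $p$. For $i=p_1+1,p_1+2,\dots$ in turn, give the cells $(i,0)$ and $(i,1)$, if they are not blank, the symbols that (L1) and (L2) prescribe. The cells with $i=0$ or $j\geq2$ keep the symbol $\ast$. So no rule applies at them, and (L3) and (L4) apply nowhere. The resulting diagram is legal and has pattern $\pi$ at $p$.
\end{proof}

Let $c^N$ be the diagram of radius $N$ in which each nonblank cell $(i,j)\in Q$ has symbol $D(i,j)$. For $N\geq6$, its pattern at $(1,1)$ is the seed.

\begin{proposition}\label{prop:sound}
Suppose that $M$ does not accept and that some shape realizes $\cC$. Then $x_0$ can be chosen in \eqref{eqn:lattice} so that, for every $p$, the codeword $\sigma(x_p)$ shows the pattern of $c^\infty$ at $p$, and this pattern lies in $\cP$. In particular $M$ does not reject.
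\end{proposition}
\begin{proof}
Some codeword of $\cC$ shows the seed. Choose $x_0$ so that $\sigma(x_{(1,1)})$ is this codeword. Call a cell $p$ \emph{settled} if there is a letter $\alpha$ such that, for every $w\in W$, the codeword $\sigma(x_{p-w})$ shows a pattern in $\cP$ with $\pi_{p-w}(w)=\alpha$. We then speak of the sign, depth and symbol of $p$, meaning those of $\alpha$. The sign is \emph{correct} if it equals $\sgn p$. An \emph{outward neighbor} of $p$ is a neighbor of level $|p|+1$.

By Lemma \ref{lem:transport}, if $\pi_p$ is defined and has no blanks, then all cells of $p+W$ are settled. We also use two further observations.
\begin{itemize}
\item[(i)] All neighbors of a settled cell of depth at least $2$ are settled. Indeed, levels within a window differ by at most $2$, so a pattern in $\cP$ with a letter of depth at least $2$ has no blanks.
\item[(ii)] Let $p$ be settled with correct sign, and let $p'$ be a settled outward neighbor of depth $\delta$. Then $p'$ has correct sign, and $p$ has depth $\min(\delta+1,3)$. Indeed, the two letters lie in a common pattern of $\cP$. In any diagram, the step $p'-p$ from a cell of sign $\sgn p$ raises the level by one and leads to the sign $\sgn p'$.
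\end{itemize}

The seed has no blanks, so the cells of $(1,1)+W$ are settled with the same letters as in $c^\infty$. They include $e_1$, $e_2$, $e_1+e_2$ and $e_1+e_2-e_3$. By (i), the origin is settled. Its sign agrees with that of $e_1$ outside the first coordinate, and with that of $e_2$ outside the second, so it is $0$. Its symbol is therefore $\ast$, and its depth is $3$ by (ii).

We show by induction on $t$ that every cell of level $t$ is settled with the same letter as in $c^\infty$. Let $t\geq1$, and assume this for all lower levels. By (i) and (ii), the cells of level $t$ are settled, with correct signs and depths at least $2$. By (i) and (ii) again, the cells of level $t+1$ are settled with correct signs.

The symbols on level $t$ agree with those of $c^\infty$. Outside $Q$ this follows from the signs. Inside $Q$ it follows from the seed if $t=1$, and from (L1) and (L2) if $t\geq2$.

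By (ii), two cells of level $t$ with a common outward neighbor have equal depths. One passes between such cells by lowering the absolute value of one coordinate and raising that of another. These moves connect all cells of level $t$, so the depth is constant on this level. For $t\leq3$, the seed contains a cell of level $t$ and depth $3$. For $t\geq4$, some cell $(i,j)$ of level $t$ with $i,j\geq2$ has a running symbol, because $M$ does not accept. Its depth is $3$ by (L3). This completes the induction.

Thus $\pi_p$ lies in $\cP$ and is the pattern of $c^\infty$ at $p$, for every $p$. So $c^\infty$ is legal, and by (L3) the machine does not reject.
\end{proof}

We can now prove the theorem. Use Proposition \ref{prop:complete} to choose a finite legal diagram for each pattern in $\cP$ other than the seed.

If $M$ accepts, then $c^N$ is legal for large finite $N$. Together with the chosen diagrams it contains exactly the patterns of $\cP$, and Lemma \ref{lem:realize}(1) gives the required shapes.

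If $M$ rejects, then $\cC$ is not a shift code by Proposition \ref{prop:sound}.

If $M$ runs forever, then $c^\infty$ is legal and has no blanks. Lemma \ref{lem:realize}(2), applied to $c^\infty$ and the chosen diagrams, gives $\dc(\cC)\leq k$. The sign $0$ occurs in $c^\infty$ only at the origin. So by Proposition \ref{prop:sound}, Lemma \ref{lem:lower} applies to every realization by an open or closed shape. Hence $d^\ast(\cC)\geq k$, and no such shape is bounded or periodic. Since $d^\ast\leq\dc$, the theorem follows.
\qed

\subsection{Proof of Corollary \ref{cor:main}}
Take $k=3$ in Theorem \ref{thm:main}. Then $\cC$ is a shift code if and only if $M$ does not reject, and a simple polygon realizes $\cC$ if and only if $M$ accepts. This gives hardness in (1) and (2).

For fixed $r$, the condition of Proposition \ref{prop:main} can be checked by a finite search, so the problem in (1) lies in $\Pi^0_1$. For fixed $v$, the existence of a realization by a simple polygon with $v$ vertices is a first-order sentence over the real field, and such sentences are decidable \cite{Tarski}. So the problem in (2) lies in $\Sigma^0_1$.

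Repeating a bounded shape along a sufficiently sparse lattice does not change its code. Hence an algorithm for any of the problems in (3) would separate the accepting machines from the rejecting ones. These two sets are well known to be recursively inseparable.

For the last statement, apply Theorem \ref{thm:main} with the given $k$ to machines that accept whenever they halt. An algorithm as described would solve the halting problem.
\qed

\subsection{Proof of Theorem \ref{thm:dim}}
To keep the alphabet independent of $k$, we spread the sign vector of a cell over $k$ consecutive cells. For $p\in\Z^k$, let $j(p)\in[k]$ be congruent to $p_1$ modulo $k$. Define
\[
c(p)=\begin{cases}(\sgn p_1,\ 1,\ 0)&\text{if }j(p)=1,\\ (\sgn p_1,\ 0,\ \sgn p_{j(p)})&\text{otherwise.}\end{cases}
\]
The alphabet $\{-,0,+\}\times\{0,1\}\times\{-,0,+\}$ has $q=18$ letters, so $h=62$. Take $m=\rho=186$ and
\[
W=W_0\cup\{-2e_1,\dots,-ke_1\}.
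\]
Then $T$ consists of one interval with $186k+1117$ points and $k-1$ intervals with $1117$ points. Thus $|T|=1303k$.

Let $\cP$ be the set of patterns of $c$, and let $\cC=\cJ\cup\tr(\Sigma(c))\subseteq\cC(\cP)$. By Lemma \ref{lem:realize}(2), $\dc(\cC)\leq k$.

Now take any realization of $\cC$, and choose $x_0$ so that $\sigma(x_0)$ shows the pattern of $c$ at $0$. No pattern in $\cP$ has a blank. By Lemma \ref{lem:transport}, every $\sigma(x_p)$ therefore shows a pattern $\pi_p\in\cP$. Put $c'(p)=\pi_p(0)$. The first part of that lemma gives $\pi_p(-e_j)=c'(p-e_j)$, and iterating the second part gives $\pi_p(-ie_1)=c'(p-ie_1)$ for $1\leq i\leq k$. So $\pi_p$ is the pattern of $c'$ at $p$.

We claim that $c'=c$. Call a sequence indexed by $\Z$ a \emph{sign sequence} if each pair of consecutive terms is $(-,-)$, $(-,0)$, $(0,+)$ or $(+,+)$. A sign sequence with a term $0$ is determined by the position of that term. The following properties of $c$ can be read from its patterns, so $c'$ shares them.
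\begin{itemize}
\item The first component is invariant under $e_2,\dots,e_k$ and is a sign sequence along $e_1$. It vanishes at $0$. So the first components of $c'$ and $c$ agree.
\item The second component is invariant under $ke_1,e_2,\dots,e_k$. As $c'=c$ on $W$, the second components agree. In particular $\pi_p$ is the pattern of $c$ at a cell $\tilde p$ with $j(\tilde p)=j(p)$.
\item The third component is $0$ where $j(p)=1$. On the cells with $j(p)=j\geq2$, it is invariant under $ke_1$ and under $e_i$ for $i\neq1,j$, and it is a sign sequence along $e_j$. It vanishes at $(j-k)e_1\in W$. So the third components agree.
\end{itemize}
This proves the claim. The pattern of $c$ at $p$ determines $\sgn p$, so $\pi_p\neq\pi_0$ for $p\neq0$. Lemma \ref{lem:lower} gives $d^\ast(\cC)\geq k$.

Duplicating a neuron changes neither $d^\ast$ nor $\dc$. Hence both take the value $\lfloor n/1303\rfloor$ on $n$ neurons, for all large $n$. The upper bounds $n-1$ and $n+2$ are in Proposition \ref{prop:main}.
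\qed

\medskip
Two small examples show how strongly realizability can depend on a single codeword.

\begin{example}[A connected code that is not a shift code]\label{ex:no}
The code $\{\emptyset,1,12,13\}$ is generated by an interval that contains two disjoint smaller intervals. Suppose that a shape $S$ realizes it. The inclusions $U_2,U_3\subseteq U_1$ say that $S$ is closed under adding $t_1-t_2$ and $t_1-t_3$. For $s\in S$, the point $s+t_1-t_2-t_3$ then lies in $U_2\cap U_3$. But no codeword contains both $2$ and $3$.
\end{example}

\begin{example}[Codes that contain the full codeword]\label{ex:yes}
Suppose that $[n]\in\cC$. In the notation of Proposition \ref{prop:main}, given $\sigma\in\cC$, let $f:\Z^{n-1}\to\Z$ be the affine function with $f(e_i)=1$ for $i\in\sigma$ and $f(e_i)=0$ otherwise. For $Z=\{z:f(z)\geq1\}$, each set $\{i:z+e_i\in Z\}$ is $\emptyset$, $\sigma$ or $[n]$. So $\cC$ is a shift code. In particular the code of Example \ref{ex:no}, and every code from Theorem \ref{thm:main}, becomes a shift code once the full codeword is added.
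\end{example}

\end{document}
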